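# A kernel-based investment strategy that is asymptotically minimax for all upper semicontinuous subadditive benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to determine how much one sequential investment strategy can guarantee when the market is not assumed to be stationary. We consider long-only investment without transaction costs, with market vectors in a compact set that does not contain zero. We give the kernel experts of Györfi, Lugosi, and Udina a finite look-back window and mix over its length. The resulting strategy attains the limiting minimax regret per period against all upper semicontinuous subadditive benchmarks at once. In particular, if some strategy has sublinear worst-case regret against an equicontinuous, time-homogeneous reference class, then so does this one, without knowing the class. The minimax value equals a maximum over stationary ergodic markets. In the stochastic setting, consider the classes of markets that contain their own long-run regimes, up to mixtures. Among these there is a largest class admitting a universal strategy, and the same strategy is universal for it. The window cannot be omitted: for a large number of assets, this class contains a piecewise i.i.d. market in which the original kernel strategy fails for every choice of radii and weights.

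Key words and phrases: sequential investment, universal portfolios, kernel estimation, minimax regret, nonstationary markets.

## 1 Introduction

This paper is concerned with the limits of universality in sequential investment. In the worst-case theory one fixes a class of reference strategies and designs a strategy that keeps up with it on every market sequence. In the statistical theory one fixes a class of random markets and designs a strategy that grows at the optimal rate in each of them. Either way, the investor has to choose the class first.

Györfi, Lugosi, and Udina [11] wanted to assume as little as possible. They proved that a mixture of kernel-based experts is growth optimal in all stationary ergodic markets with integrable log-returns. They also pointed out that stationarity and ergodicity cannot be checked empirically, and that they had no guarantee concerning volatility.

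We ask whether a class has to be chosen at all. We show that, for exponential growth rates, it does not, provided the class is time-homogeneous and satisfies a continuity or closure condition. One kernel-based strategy then does as well as any strategy designed for that class.

In the worst-case theory this holds for every upper semicontinuous subadditive benchmark, even when the minimax regret is linear. The regret per period converges to the largest amount by which the benchmark outgrows the log-optimal portfolio in a stationary ergodic market. Thus, for these benchmarks, the worst-case and ergodic theories have the same value. In the statistical theory we identify the largest class of markets in which universal investment is possible, among classes that contain their long-run regimes up to mixtures.

The strategy differs from that of [11] mainly in that each expert searches only a bounded stretch of the past. This change is necessary. With sufficiently many assets, the original strategy can fail even when the returns are independent and their distribution changes only on a set of days of density zero.

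Throughout, market vectors lie in a compact set not containing zero, and there are no short sales or transaction costs. All results are asymptotic, and we claim no rates of convergence.

Section 2 describes the model and earlier work. Section 3 defines the strategy and states the theorems. Section 4 applies them to reference classes, drifting markets, and risk-averse investors. Section 5 contains the proofs.

## 2 Setup, mathematical model

There are $d$ assets. The vector $x_t$ of price relatives in period $t$ belongs to a compact set $\mathcal X\subset\mathbb R_+^d\setminus\{0\}$. Let $\Delta$ be the simplex of portfolios, $b_0=(1/d,\dots,1/d)$, and $x_i^j=(x_i,\dots,x_j)$. A *strategy* $\mathbf B$ is a sequence of Borel maps $b_t:\mathcal X^{t-1}\to\Delta$. Its wealth and growth rate are
$$S_n(\mathbf B)=\prod_{t=1}^n\langle b_t(x_1^{t-1}),x_t\rangle,\qquad W_n(\mathbf B)=\frac1n\log S_n(\mathbf B).$$

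Let $\mathcal P(\mathcal X)$ be the set of distributions on $\mathcal X$, with the weak topology. Put
$$w(\pi)=\max_{b\in\Delta}\int\log\langle b,x\rangle\,\pi(dx),$$
and let $b^*(\pi)$ be a Borel choice of maximizer. For a stationary law $Q$ on $\mathcal X^{\mathbb Z}$, ergodic or not, the optimal growth rate is
$$W^*(Q)=\mathbb E_Q\,w\big(Q(X_0\in\cdot\mid X_{-\infty}^{-1})\big).$$

A sequence of strings $x_1^n$, with lengths tending to infinity, *converges to $Q$* if
$$\frac1n\sum_{t=0}^{n-j}g(x_{t+1}^{t+j})\to\mathbb E_Q\,g(X_1^j)\tag{1}$$
for every $j$ and every continuous $g$. The strings need not extend one another. By compactness, every sequence of strings with lengths tending to infinity has a subsequence converging to a stationary law. We use the same notion for other compact alphabets.

**The worst-case approach.** A *benchmark* is a sequence of upper semicontinuous functions $\Phi_n:\mathcal X^n\to[-\infty,\infty)$ such that
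$$\Phi_{n+j}(x_1^{n+j})\le\Phi_n(x_1^n)+\Phi_j(x_{n+1}^{n+j}).\tag{2}$$
The regret of $\mathbf B$ and the minimax regret are
$$R_n(\mathbf B)=\sup_{x_1^n:\ \Phi_n(x_1^n)>-\infty}\big(\Phi_n(x_1^n)-\log S_n(\mathbf B)\big),\qquad R_n=\inf_{\mathbf B}R_n(\mathbf B).$$
The strategy in the infimum may depend on both $\Phi$ and $n$. For stationary $Q$, subadditivity allows us to define
$$\Phi(Q)=\lim_n\frac1n\mathbb E_Q\Phi_n=\inf_n\frac1n\mathbb E_Q\Phi_n .$$

The main example is $\Phi_n=\sup_{\mathbf F\in\mathcal F}\log S_n(\mathbf F)$ for a class $\mathcal F$ of strategies. The *continuation* $\mathbf F^x$ of $\mathbf F=(f_t)$ after $x\in\mathcal X$ is the strategy whose $t$-th map is $f_{t+1}(x,\cdot)$. Call $\mathcal F$ *time-homogeneous* if it contains the continuations of its members. Call it *equicontinuous* if $\{f_t:\mathbf F\in\mathcal F\}$ is equicontinuous for each fixed $t$. The first property gives (2), and the second makes $e^{\Phi_n}$ continuous.

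Cover [6] obtained sublinear regret against constantly rebalanced portfolios. Other classes were treated, each by a strategy built for it, by Cover and Ordentlich [7], Singer [21], Cross and Barron [8], Cuchiero, Schachermayer, and Wong [9], and Zhang et al. [26]. Vovk [23] constructed one predictor that competes with every continuous stationary prediction rule on every sequence; see V'yugin [24] for a related portfolio result. For finite alphabets, such guarantees go back to Ziv and Lempel [27] and Merhav and Feder [18]. Minimax regret at a fixed horizon has been studied through arbitrary, nonstationary distributions by Abernethy et al. [1] and by Han, Rakhlin, and Sridharan [13].

**The statistical approach.** A *market* is the law $P$ of a sequence $\xi_t=(\pi_t,X_t)\in\mathcal P(\mathcal X)\times\mathcal X$, $t\ge1$, in which $\pi_t$ is the conditional distribution of $X_t$ given $(\xi_1^{t-1},\pi_t)$. Every process of returns defines a market, with $\pi_t$ the distribution of $X_t$ given $X_1^{t-1}$. We call this its *natural market*. The definition also allows $\pi_t$ to reflect hidden information. Strategies observe only the past returns.

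The log-optimal investor uses $b^*(\pi_t)$ and has wealth $S_n^*=e^{nW_n^*}$. The *shortfall* of $\mathbf B$ is
$$D(\mathbf B,P)=\operatorname{ess\,sup}_P\ \limsup_n\big(W_n^*-W_n(\mathbf B)\big).$$
A strategy is *universal* for a class if its shortfall is zero in every member. By Lemma 1 below, this means that $W_n^*-W_n(\mathbf B)\to0$ almost surely.

Universal strategies for stationary ergodic markets are due to Algoet [2], Györfi and Schäfer [12], and Györfi, Lugosi, and Udina [11]. Ryabko [19] studies prediction for arbitrary classes of finite-valued processes, with predictors that depend on the class. The idea of seeking one rule that succeeds whenever any rule does was developed by Hanneke [14] for supervised learning.

## 3 Kernel-based strategies with finite windows

Let $\Delta_k=\{b\in\Delta:\min_jb^{(j)}\ge1/(kd)\}$. If $\mathcal X\subset(0,\infty)^d$, one may instead take $\Delta_k=\Delta$ throughout. Fix constants $c_k>0$, and let $\|\cdot\|$ be the Euclidean norm.

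For positive integers $k,\ell,m$, define the expert $\mathbf H^{(k,\ell,m)}$ as follows. In a period $t>m+k$ it forms the set of *matches*
$$J=\big\{t-m\le i<t:\ \|x_{i-k}^{i-1}-x_{t-k}^{t-1}\|\le c_k/\ell\big\}$$
and invests in
$$\arg\max_{b\in\Delta_k}\sum_{i\in J}\log\langle b,x_i\rangle .$$
Ties are broken by any Borel rule. If $J$ is empty or $t\le m+k$, the expert uses $b_0$.

The strategy $\mathbf B^W$ divides the initial capital among the experts according to positive weights that sum to one. Thus
$$S_n(\mathbf B^W)=\sum_{k,\ell,m}q_{k,\ell,m}\,S_n(\mathbf H^{(k,\ell,m)}).\tag{3}$$

Its basic property involves no random mechanism.

**Theorem 1** *Along every sequence of strings over $\mathcal X$ that converges to a stationary law $Q$,*
$$\liminf W_n(\mathbf B^W)\ge W^*(Q).$$

The next theorem is the main result. Note that $\mathbf B^W$ does not depend on the benchmark.

**Theorem 2** *For every upper semicontinuous subadditive benchmark $\Phi$,*
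$$\lim_n\frac{R_n(\mathbf B^W)}n=\lim_n\frac{R_n}n=\max_{Q\text{ stationary and ergodic}}\big(\Phi(Q)-W^*(Q)\big).$$

We denote this common value, which lies in $[-\infty,\infty)$, by $\rho(\Phi)$.

A statistical counterpart needs a closure condition, because every single natural market has a universal strategy of its own. A *regime* of a trajectory $(\xi_t)$ is a stationary law $\lambda$ to which some subsequence of the strings $\xi_1^n$ converges. Call a class $\mathcal C$ of markets *stable* if, for each $P\in\mathcal C$, almost surely every regime is a mixture of members of $\mathcal C$. By Lemma 3, this holds for every weakly closed class that is also closed under passing to the conditional law of the future given the past.

Write $\lambda_X$ for the law of the returns under $\lambda$, and put
$$\Gamma(\lambda)=\mathbb E_\lambda w(\pi_1)-W^*(\lambda_X).$$
This is the value of the information that past returns do not reveal. Let $\mathcal U$ be the class of markets in which, almost surely, every regime has $\Gamma(\lambda)=0$.

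**Theorem 3** *(a) For every nonempty stable class $\mathcal C$,*
$$\sup_{P\in\mathcal C}D(\mathbf B^W,P)=\inf_{\mathbf B}\sup_{P\in\mathcal C}D(\mathbf B,P).$$
*(b) The class $\mathcal U$ is stable, and $\mathbf B^W$ is universal for it. Every stable class that admits a universal strategy is contained in $\mathcal U$.*

Let $\mathbf B^K$ be the uniform-kernel strategy of [11], with the Euclidean norm and arbitrary radii $r_{k,\ell}>0$. Its expert $(k,\ell)$ looks for matches among all $k<i<t$, maximizes over $\Delta$, and uses $b_0$ when there is no match.

**Theorem 4** *There exist $d$, a compact set $\mathcal X\subset(0,\infty)^d$, a number $\delta>0$, and independent $\mathcal X$-valued vectors $X_t$ with the following properties. The distribution of $X_t$ changes only on a set of times of density zero, and the natural market belongs to $\mathcal U$. For every choice of radii and weights,*
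$$\limsup_n\big(W_n^*-W_n(\mathbf B^K)\big)\ge\delta\quad\text{almost surely.}$$

The number of assets in the construction is very large, and we have not tried to reduce it.

**Remark.** (THE CONDITIONS ON A REFERENCE CLASS.) Neither condition can be dropped, whatever strategy $\mathbf B$ is used in place of $\mathbf B^W$. Take $\mathcal X=[1,3]^2$. Choose distinct vectors $x_t$ close to $(3,1)$ or $(1,3)$, always giving the high return to an asset on which $\mathbf B$ puts at most half its capital. A rule that picks that asset outgrows $\mathbf B$ exponentially on this sequence.

This rule can be written as a function of $t$ alone, which gives an equicontinuous class with one member. It can also be written as a Borel function of $x_{t-1}$, whose continuations form a time-homogeneous class. In both cases the minimax regret is bounded above by a constant.

**Remark.** (COMPACTNESS.) Write $|x|=\sum_jx^{(j)}$. The map $x\mapsto\frac{1+2|x|}{|x|(1+|x|)}\,x$ sends $\mathbb R_+^d\setminus\{0\}$ injectively into the compact set $\{x\in\mathbb R_+^d:1\le|x|\le2\}$. It leaves ratios of wealths unchanged. The theorems therefore apply to unbounded markets after this transformation, with the topological conditions imposed on that compact set.

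**Remark.** (OTHER STRATEGIES.) Theorems 2 and 3 rest on the conclusion of Theorem 1. That conclusion can also be obtained by mixing a dense family of continuous rules, in the manner of [23]. Theorem 1 shows that kernel experts suffice, and Theorem 4 shows that this does not follow from their universality for ergodic markets.

## 4 Applications and examples

### Reference classes

Give the set of continuous strategies the topology of uniform convergence of each map $f_t$. The closure of an equicontinuous class is compact and has the same benchmark. For compact time-homogeneous classes, even a non-uniform guarantee by some strategy implies a uniform one for $\mathbf B^W$.

**Corollary 1** *Let $\mathcal F$ be nonempty, closed, equicontinuous, and time-homogeneous, with benchmark $\Phi$. The following are equivalent.*

*(a) There is a strategy $\mathbf B$ such that, for every infinite sequence, every $\mathbf F\in\mathcal F$, and every $\epsilon>0$, we have $S_n(\mathbf F)\le e^{\epsilon n}S_n(\mathbf B)$ for all large $n$.*

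*(b) $\Phi(Q)\le W^*(Q)$ for every stationary ergodic $Q$.*

*(c) $\sup_{\mathbf F\in\mathcal F}S_n(\mathbf F)\le e^{o(n)}S_n(\mathbf B^W)$, uniformly over all market sequences.*

For example, consider a rule with an internal state in a compact subset of $\mathbb R^p$:
$$s_{t+1}=\varphi(s_t,x_t),\qquad b_t=\beta(s_t),$$
where $\varphi$ and $\beta$ are continuous. Tuning parameters may be included in the state. Varying $s_1$ gives a class to which Corollary 1 applies.

Suppose that $\mathcal X\subset(0,\infty)^d$ and that the maps $s_1\mapsto b_t$, $t\le n$, have Lipschitz constants $e^{o(n)}$, uniformly in the returns. Dividing the capital over a fine net of $e^{o(n)}$ initial states shows that $\rho(\Phi)\le0$. Hence $\mathbf B^W$ matches the best initial state and parameters in hindsight. The rule need not forget its initial state, so seasonal rules with unknown real frequencies are included.

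Theorem 2 also covers benchmarks that cannot be matched. One family is
$$\Phi_n=\max_{b_1,\dots,b_n\in\Delta}\Big(\sum_{t\le n}\log\langle b_t,x_t\rangle-\alpha\,\#\{t<n:b_{t+1}\ne b_t\}\Big),\qquad\alpha\ge0 .$$
The strategy $\mathbf B^W$ is asymptotically minimax for all $\alpha$ simultaneously.

If $\mathcal X$ consists of the coordinate vectors, then $-W^*(Q)$ is the entropy rate and $R_n=\log\sum_{x_1^n}e^{\Phi_n(x_1^n)}$. In this special case the second equality in Theorem 2 is the subadditive variational principle of Cao, Feng, and Huang [5] for the full shift.

### Drifting markets

Let $\Theta$ be a compact metric space. We say that a sequence $(\theta_t)$ in $\Theta$ has *zero entropy* if the following holds for every $\epsilon>0$ and all large $j$. There is a set $A\subset\Theta^j$ with $|A|\le e^{\epsilon j}$ such that, outside a set of times $t$ of upper density at most $\epsilon$, the block $\theta_{t+1}^{t+j}$ is coordinatewise within $\epsilon$ of a member of $A$. This is a metric form of the complete determinism discussed by Weiss [25].

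Examples are sequences whose increments tend to zero outside a set of density zero, rotations of a torus, and pairs of such sequences.

**Corollary 2** *The class $\mathcal U$ contains*

*(a) the natural market of every stationary ergodic $\mathcal X$-valued process;*

*(b) every market in which $\pi_t=p(\theta_t,X_{t-k}^{t-1})$ for $t>k$, where $k\ge0$, the map $p:\Theta\times\mathcal X^k\to\mathcal P(\mathcal X)$ is continuous, and the possibly random sequence $(\theta_t)$ has zero entropy almost surely.*

In (b), $\mathbf B^W$ grows as fast as an investor who knows $p$ and observes $\theta_t$. The growth rates themselves need not converge.

### Volatility

An investor who is more averse to risk than the logarithmic one may rank strategies by the certainty-equivalent growth rate
$$C_n^\gamma(\mathbf B)=-\frac1{\gamma n}\log\mathbb E\,S_n(\mathbf B)^{-\gamma},\qquad\gamma>0 .$$
That pathwise guarantees can give optimal exponential moments is a known idea; see Merhav [17].

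**Corollary 3** *Let the returns be stationary, and suppose that the laws $Q_n$ of $X_1^n$ satisfy $Q_{n+j}\le K\,Q_n\otimes Q_j$ for some constant $K$ and all $n,j$. Then, for every $\gamma>0$,*
$$\sup_{\mathbf B}C_n^\gamma(\mathbf B)-C_n^\gamma(\mathbf B^W)\to0 .$$

The condition holds for every stationary hidden Markov process with finitely many hidden states. One takes $K$ to be the reciprocal of the least positive stationary probability.

## 5 Proofs

We use three lemmas. Let $w_k$ be defined like $w$, with $\Delta_k$ in place of $\Delta$, and put
$$V_k(Q)=\mathbb E_Q\,w_k\big(Q(X_0\in\cdot\mid X_{-k}^{-1})\big).$$
We write $Q=\int Q_\omega\,Q(d\omega)$ for the ergodic decomposition. The first lemma collects standard facts; see Algoet and Cover [3].

**Lemma 1** *(a) The function $w$ is continuous and convex, and $V_k(Q)\to W^*(Q)$ for every stationary $Q$.*

*(b) For stationary $Q$ and any $\mathbf B$, we have $\mathbb E_QW_n(\mathbf B)\le W^*(Q)$. Also, $W^*(Q)=\int W^*(Q_\omega)\,Q(d\omega)$.*

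*(c) In every market, almost surely, $W_n^*-\frac1n\sum_{t\le n}w(\pi_t)\to0$ and $\limsup_n(W_n(\mathbf B)-W_n^*)\le0$. For ergodic $Q$, almost surely $\limsup_nW_n(\mathbf B)\le W^*(Q)$.*

**Proof.** Each $w_k$ is continuous and convex. Replacing $b$ by $(1-1/k)b+b_0/k$ shows that $0\le w-w_k\le-\log(1-1/k)$ for $k\ge2$. Martingale convergence of conditional distributions now gives (a).

The inequality in (b) follows by conditioning on the infinite past. The identity holds because the ergodic component is almost surely a function of that past.

For (c), use the Kuhn–Tucker inequality
$$\int\frac{\langle b,x\rangle}{\langle b^*(\pi),x\rangle}\,\pi(dx)\le1,\qquad b\in\Delta.\tag{4}$$
With $b=b_0$, it bounds the conditional second moments of $\log\langle b^*(\pi_t),X_t\rangle$ uniformly, so the martingale strong law applies. It also makes $S_n(\mathbf B)/S_n^*$ a nonnegative supermartingale, which is almost surely bounded. For the last claim, let $\pi_t$ be the distribution given the infinite past and apply the ergodic theorem. ∎

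**Lemma 2** *Fix $k$. Let $M(\pi)\subset\Delta_k$ be the set of maximizers in the definition of $w_k(\pi)$, and put*
$$G(\pi,x)=\min_{b\in M(\pi)}\log\langle b,x\rangle .$$
*Then $G$ is bounded and jointly lower semicontinuous, and $\int G(\pi,x)\,\pi(dx)=w_k(\pi)$.*

**Proof.** The function $\log\langle b,x\rangle$ is continuous on the compact set $\Delta_k\times\mathcal X$. Hence $\{(\pi,b):b\in M(\pi)\}$ is compact, which gives the first claim. By strict concavity of the logarithm, two members of $M(\pi)$ have the same return $\pi$-almost everywhere, and therefore on the whole support of $\pi$. This gives the second claim. ∎

The next lemma uses a standard martingale argument; compare Hochman and Shmerkin [15].

**Lemma 3** *Let $P$ be a market, and let $P_t$ be the conditional law of $(\xi_{t+1},\xi_{t+2},\dots)$ given $\xi_1^t$. If $\mathcal C$ is weakly closed and almost surely contains every $P_t$, then almost surely every regime is a mixture of members of $\mathcal C$. In particular, almost surely every regime is a market.*

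**Proof.** For continuous $g$, the variables
$$g(\xi_{t+1}^{t+j})-\mathbb E\{g(\xi_{t+1}^{t+j})\mid\xi_1^t\}$$
are bounded martingale differences along each residue class of $t$ modulo $j$. Their averages tend to zero almost surely. Apply this to a countable dense set of functions for each $j$. It follows that every regime is a limit point of $\frac1n\sum_{t\le n}P_t$. The mixtures of a compact set of laws form a compact set, which proves the first claim.

Markets are characterized by the identities
$$\mathbb E\Big\{g(\xi_1^{t-1},\pi_t)\Big(f(X_t)-\int f\,d\pi_t\Big)\Big\}=0$$
for all $t$ and all continuous $f,g$. They therefore form a closed convex set. This set contains every $P_t$ almost surely, which proves the second claim. ∎

**Proof of Theorem 1.** Fix $k$, and write $z_i=x_{i-k}^{i-1}$ and $r_\ell=c_k/\ell$. An expert's return is not a continuous function of the data, so we first bound it below by a lower semicontinuous one.

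Given $x_{-m-k}^0$, call $J\subset\{-m,\dots,-1\}$ *admissible* if it contains all $i$ in this range with $\|z_i-z_0\|<r_\ell$ and none with $\|z_i-z_0\|>r_\ell$. Let $\pi_J$ be the empirical distribution of $(x_i)_{i\in J}$, and define
$$g_{\ell,m}(x_{-m-k}^0)=\min_{J\text{ admissible}}G(\pi_J,x_0).$$
For empty $J$, the term is taken to be $\min_{\Delta_k\times\mathcal X}\log\langle b,x\rangle$.

For each $J$, the strings for which $J$ is admissible form a closed set. There are finitely many $J$, so Lemma 2 shows that $g_{\ell,m}$ is lower semicontinuous. It is bounded uniformly in $\ell$ and $m$.

In each period $t>m+k$, the log-return of $\mathbf H^{(k,\ell,m)}$ is at least $g_{\ell,m}(x_{t-m-k}^t)$. By (1), (3), and the portmanteau theorem, $\liminf W_n(\mathbf B^W)\ge\mathbb E_Qg_{\ell,m}$. Put $g_\ell=\liminf_mg_{\ell,m}$. Fatou's lemma gives
$$\liminf W_n(\mathbf B^W)\ge\mathbb E_Qg_\ell\qquad\text{for every }\ell.\tag{5}$$

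We claim that for ergodic $Q$,
$$\liminf_{L\to\infty}\frac1L\sum_{\ell=L}^{2L-1}\mathbb E_Qg_\ell\ge V_k(Q).\tag{6}$$
This suffices. Indeed, for general $Q$, (5), (6), and Fatou's lemma give the lower bound $\int V_k(Q_\omega)\,Q(d\omega)$. By Lemma 1 and bounded convergence, this tends to $W^*(Q)$ as $k\to\infty$.

So let $Q$ be ergodic. Let $\nu$ be the law of $(Z_0,X_0)$, let $\mu$ be the law of $Z_0$, and let $\pi_z$ be the law of $X_0$ given $Z_0=z$. Write $O(z,r)$ and $\bar O(z,r)$ for the open and closed balls. For $z$ in the support of $\mu$, put
$$\pi_{z,\ell}=\frac{\nu(\bar O(z,r_\ell)\times\cdot\,)}{\mu(\bar O(z,r_\ell))},\qquad\eta_\ell(z)=1-\frac{\mu(O(z,r_\ell))}{\mu(\bar O(z,r_\ell))}.$$

Almost surely, $Z_0$ lies in the support of $\mu$, and the empirical distribution of $(Z_i,X_i)_{-m\le i<0}$ converges weakly to $\nu$. On this event, let $J_m$ be any admissible sets. By the portmanteau theorem, every limit point $\kappa'$ of $\frac1m\sum_{i\in J_m}\delta_{X_i}$ satisfies
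$$\nu(O(Z_0,r_\ell)\times\cdot\,)\le\kappa'\le\nu(\bar O(Z_0,r_\ell)\times\cdot\,).$$
In particular $\kappa'\ne0$, and its normalization $\kappa$ satisfies $\pi_{Z_0,\ell}\ge(1-\eta_\ell(Z_0))\kappa$.

Now take minimizing sets $J_m$ along a subsequence that attains $g_\ell$. By Lemma 2, there is a distribution $\kappa_\ell$ such that
$$g_\ell\ge G(\kappa_\ell,X_0),\qquad\sup_A|\kappa_\ell(A)-\pi_{Z_0,\ell}(A)|\le\eta_\ell(Z_0).\tag{7}$$

Next we show that $\eta_\ell$ is small for most $\ell$. Spheres of different radii are disjoint. Hence, with $s=c_k/(2L)$,
$$\sum_{\ell=L}^{2L-1}\mathbb E\,\eta_\ell(Z_0)\le\int\frac{\mu(\bar O(z,2s))}{\mu(\bar O(z,s))}\,\mu(dz)=\int\!\!\int_{\bar O(y,2s)}\frac{\mu(dz)}{\mu(\bar O(z,s))}\,\mu(dy)\le9^{kd}.$$
The last step is the usual covering argument (see [10]). The ball $\bar O(y,2s)$ is covered by $9^{kd}$ balls of radius $s/2$, and each contributes at most one to the inner integral.

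Thus $\mathbb E\eta_\ell(Z_0)\le L^{-1/2}$ for all but $9^{kd}\sqrt L$ of the indices in (6). It remains to show that $\liminf\mathbb Eg_\ell\ge V_k(Q)$ along any sequence $\ell\to\infty$ on which $\mathbb E\eta_\ell(Z_0)\to0$. Passing to subsequences, we may assume that $\eta_\ell(Z_0)\to0$ almost surely.

The Lebesgue–Besicovitch theorem [16, Corollary 2.14] states that the $\mu$-averages of an integrable function over shrinking closed balls converge to that function $\mu$-almost everywhere. Apply it to $z\mapsto\int f\,d\pi_z$ for a countable dense set of continuous $f$. This gives $\pi_{Z_0,\ell}\to\pi_{Z_0}$ almost surely, and so $\kappa_\ell\to\pi_{Z_0}$ by (7). Lemma 2 and Fatou's lemma yield
$$\liminf\mathbb Eg_\ell\ge\mathbb E\,G(\pi_{Z_0},X_0)=V_k(Q).$$
This proves (6). ∎

**Proof of Theorem 2.** Let $Q$ be stationary with $\Phi(Q)>-\infty$. For every $\mathbf B$, Lemma 1(b) gives
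$$R_n(\mathbf B)\ge\mathbb E_Q\Phi_n-\mathbb E_Q\log S_n(\mathbf B)\ge n\big(\Phi(Q)-W^*(Q)\big).\tag{8}$$
Since $R_n\le R_n(\mathbf B^W)$, it remains to find an ergodic $Q$ with
$$\Phi(Q)-W^*(Q)\ge\bar\rho:=\limsup_nR_n(\mathbf B^W)/n .$$

We may assume $\bar\rho>-\infty$. Choose strings of increasing lengths along which $\Phi_n/n-W_n(\mathbf B^W)\to\bar\rho$, and pass to a subsequence converging to a stationary law $Q$.

The following blocking step is that of the semi-uniform subadditive ergodic theorem [20, 22]. Fix $j$ and put $A=\max(0,\sup\Phi_1)$. Cut $x_1^n$ into blocks of length $j$ and two shorter end pieces. Apply (2), and average over the $j$ possible offsets. This gives
$$\Phi_n(x_1^n)\le\frac1j\sum_{t=0}^{n-j}\Phi_j(x_{t+1}^{t+j})+2jA .$$
By upper semicontinuity, $\limsup\Phi_n/n\le\mathbb E_Q\Phi_j/j$ along the chosen strings. Taking the infimum over $j$ and using Theorem 1, we obtain $\bar\rho\le\Phi(Q)-W^*(Q)$.

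Monotone convergence along $j=2^i$ gives $\Phi(Q)=\int\Phi(Q_\omega)\,Q(d\omega)$. The same identity holds for $W^*$. Hence some ergodic component satisfies $\Phi(Q_\omega)-W^*(Q_\omega)\ge\bar\rho$. ∎

**Proof of Theorem 3.** Put
$$d_n(\mathbf B)=\frac1n\sum_{t\le n}w(\pi_t)-W_n(\mathbf B).$$
By Lemma 1(c), $d_n(\mathbf B)$ may replace $W_n^*-W_n(\mathbf B)$ in the definition of the shortfall.

On any trajectory, take a subsequence that attains $\limsup_nd_n(\mathbf B^W)$ and along which the strings $\xi_1^n$ converge. Theorem 1 and the continuity of $w$ show that
$$\limsup_nd_n(\mathbf B^W)\le\Gamma(\lambda)\quad\text{for some regime }\lambda.\tag{9}$$

(a) Suppose that $D(\mathbf B,P)\le\delta<\infty$ for all $P\in\mathcal C$. Moving half of the initial capital to the constant portfolio $b_0$ preserves this property. We may therefore assume that $d_n(\mathbf B)$ is uniformly bounded.

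Let $\lambda$ be a stationary mixture of members of $\mathcal C$. Then $\limsup_nd_n(\mathbf B)\le\delta$ holds $\lambda$-almost surely. Lemma 1(b) and Fatou's lemma give
$$\Gamma(\lambda)\le\limsup_n\mathbb E_\lambda d_n(\mathbf B)\le\delta.\tag{10}$$
By stability, under each $P\in\mathcal C$ this almost surely applies to all regimes. Now (9) gives $D(\mathbf B^W,P)\le\delta$.

(b) If $\lambda$ is a stationary market, the law of $X_{k+1}$ given $X_1^k$ is $\mathbb E_\lambda\{\pi_{k+1}\mid X_1^k\}$. By Jensen's inequality, $V_k(\lambda_X)\le\mathbb E_\lambda w(\pi_1)$. Hence $\Gamma(\lambda)\ge0$.

This fact, Lemma 3, and (10) with $\delta=0$ show that every stable class with a universal strategy lies in $\mathcal U$. By (9), $\mathbf B^W$ is universal for $\mathcal U$.

To prove stability, let $\lambda$ be a stationary market with $\Gamma(\lambda)=0$. Under $\lambda$, the only regime of a trajectory is almost surely its ergodic component $\lambda_\omega$. By Lemma 3, almost every $\lambda_\omega$ is a market, so $\Gamma(\lambda_\omega)\ge0$. The laws $(\lambda_\omega)_X$ are ergodic and average to $\lambda_X$. Lemma 1(b) therefore gives
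$$\int\Gamma(\lambda_\omega)\,\lambda(d\omega)=\Gamma(\lambda)=0 .$$
Thus $\Gamma(\lambda_\omega)=0$ almost surely. An ergodic market is almost surely its own only regime, so $\lambda_\omega\in\mathcal U$. Hence $\lambda$ is a mixture of members of $\mathcal U$. ∎

**Proof of Corollary 1.** Theorem 2 shows that (b) implies (c), and (c) clearly implies (a). Suppose that $\Phi(Q)>W^*(Q)$ for some ergodic $Q$. We show that (a) fails.

Draw the returns from $Q$. For a given $n$, choose $\mathbf F_1$ measurably from a countable dense subset of $\mathcal F$ so that $\log S_n(\mathbf F_1)\ge\Phi_n-1$. Put $\mathbf F_{t+1}=\mathbf F_t^{X_t}$. Average the laws of the first $n$ shifts of $(\mathbf F_t,X_t)_{t\ge1}$, and let $\lambda$ be a limit point of these averages as $n\to\infty$. It exists because $\mathcal F$ is compact.

The law $\lambda$ is stationary, and its returns have law $Q$. The relation $\mathbf F_{t+1}=\mathbf F_t^{X_t}$ holds $\lambda$-almost surely, since $(\mathbf F,x)\mapsto\mathbf F^x$ is continuous. By upper semicontinuity, the first log-return of $\mathbf F_1$ has $\lambda$-expectation at least $\Phi(Q)$.

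By the ergodic theorem, $\lim_nW_n(\mathbf F_1)\ge\Phi(Q)$ with positive $\lambda$-probability. On the other hand, every $\mathbf B$ satisfies $\limsup_nW_n(\mathbf B)\le W^*(Q)$ almost surely. This contradicts (a). ∎

**Proof of Corollary 2.** (a) Breiman's theorem [4] states that if uniformly bounded functions $f_t$ converge almost surely to $f$, and the shift $T$ is ergodic, then $\frac1n\sum_{t\le n}f_t\circ T^t\to\mathbb Ef$ almost surely. Taking $f_t=w(Q(X_0\in\cdot\mid X_{1-t}^{-1}))$ gives $\frac1n\sum_{t\le n}w(\pi_t)\to W^*(Q)$. Also, the strings $X_1^n$ converge to $Q$ almost surely. Hence every regime has $\Gamma=0$.

(b) Fix a trajectory on which $(\theta_t)$ has zero entropy and all regimes are markets. Let $\lambda$ be one of them, and let $\delta>0$.

Let $\beta(\pi)$ maximize $\int\log\langle b,x\rangle\,d\pi-\delta\|b\|^2/2$ over $\Delta_i$, where $i$ is so large that $w-w_i\le\delta/2$. The maximizer is unique, so $\beta$ is continuous. The function $v(\pi,x)=\log\langle\beta(\pi),x\rangle$ is continuous and satisfies $\int v(\pi,x)\,\pi(dx)\ge w(\pi)-\delta$. Let $C$ bound both $|v|$ and $|\log\langle b_0,x\rangle|$.

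Take $\epsilon$ so small that moving $\theta$ by at most $\epsilon$ changes $v(p(\theta,z),x)$ by at most $\delta$. Take $j$ and $A$ from the definition of zero entropy. For $a\in A$, consider the strategy that uses $b_0$ for $t\le k$ and $\beta(p(a_t,x_{t-k}^{t-1}))$ for $k<t\le j$. Let $\mathbf F$ divide the capital equally among these strategies.

The inequality
$$\log S_j(\mathbf F)\ge\sum_{t\le j}v(\pi_t,x_t)-(\delta+\epsilon)j-2Ck$$
defines a closed set of strings. The blocks of our trajectory lie in this set except at times of upper density at most $\epsilon$. It therefore has $\lambda$-probability at least $1-\epsilon$. Taking expectations and using Lemma 1(b),
$$W^*(\lambda_X)\ge\mathbb E_\lambda w(\pi_1)-2\delta-\epsilon-2Ck/j-2C\epsilon .$$
Let $j\to\infty$, then $\epsilon\to0$, then $\delta\to0$. We get $\Gamma(\lambda)\le0$, and hence $\Gamma(\lambda)=0$. ∎

**Proof of Corollary 3.** Fix $j$ and $\epsilon>0$. There is a continuous $j$-period strategy $\mathbf F$, with portfolio weights bounded away from zero, such that $C_j^\gamma(\mathbf F)\ge\sup_{\mathbf B}C_j^\gamma(\mathbf B)-\epsilon$. To obtain it, mix each portfolio of a nearly optimal strategy with a small amount of $b_0$, and then approximate its maps in probability by continuous ones.

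Let $\tilde{\mathbf F}$ restart $\mathbf F$ every $j$ periods. Together with its iterated continuations, it forms an equicontinuous time-homogeneous class. Dividing the capital among the $j$ possible restart phases gives regret at most a constant against this class. By Theorem 2, $S_n(\mathbf B^W)\ge e^{-o(n)}S_n(\tilde{\mathbf F})$ uniformly over all sequences. Therefore
$$\mathbb E\,S_n(\mathbf B^W)^{-\gamma}\le e^{o(n)}\big(K\,\mathbb E\,S_j(\mathbf F)^{-\gamma}\big)^{\lfloor n/j\rfloor},$$
and so
$$\liminf_nC_n^\gamma(\mathbf B^W)\ge\sup_{\mathbf B}C_j^\gamma(\mathbf B)-\epsilon-\frac{\log K}{\gamma j}.$$
Let $\epsilon\to0$ and take the upper limit in $j$. ∎

**Proof of Theorem 4.** The market has a falling phase followed by a rising one. We add noise at many scales, arranged so that in the rising phase the matches often come mainly from the falling phase. The geometric reason is that a coordinate vector is closer to the origin than to any other coordinate vector.

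*The market.* Put
$$a=\tfrac45,\qquad L=25,\qquad\eta=\tfrac1{100},\qquad M=16\cdot9^L,\qquad R=2^{L+4}.$$
Choose an integer $p$ with $e^{18}a^p\le(8M)^{-50}$. Let $d=2+LM+p$ and
$$X_t=\big(1,1,\tfrac12,\dots,\tfrac12\big)+\tfrac1{10}\big(0,\ Y_t/2,\ U_t,\ G_t\big),$$
where $Y_t=\pm1$, $U_t\in([0,1]^M)^L$, and $G_t\in[0,1]^p$. Asset 1 is cash, asset 2 returns $1\pm0.05$, and all other assets return at most $0.6$. Since we shall treat all radii, we drop the factor $1/10$ when measuring distances.

Time is divided into epochs. Each epoch has a parameter $n=2^N$, with $N$ even. The parameters grow so fast that the earlier epochs have total length at most $n^{1/10}$.

A *sweep* consists of $n$ periods, numbered $0,\dots,n-1$. Let $s_1,\dots,s_N$ be the binary digits of a period's number, most significant first. For $j\le N/2$, call *level* $j$ *noisy* if $s_j=0$ and *quiet* if $s_j=1$. At a noisy level, let $v_j$ be a uniformly chosen coordinate vector of $\mathbb R^M$. At a quiet level, let $v_j=0$. The vector $U_t$ is the sum of the vectors $a^jv_j$, the $j$-th being placed in block $j\bmod L$. Its distribution is constant on *runs* of $\sqrt n$ periods.

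An epoch has three parts.

* Part I consists of $R$ sweeps, with $\mathbb P\{Y_t=1\}=1/4$ and $G_t=0$.
* Part II consists of one sweep, with $Y_t=1$ and $G_t=0$.
* Part III consists of $n$ periods, with $Y_t=1$, $U_t=0$, and $G_t$ uniform on $[0,1]^p$.

All random choices are independent. The distribution changes on a set of density zero, so the market lies in $\mathcal U$ by Corollary 2(b), with $\theta_t=\pi_t$ and $k=0$. The log-optimal portfolio is cash in part I and asset 2 in parts II and III.

Put $\tau_j=(1+\eta)^2a^{2j}/(1-a^2)$. Since $\sqrt2\,a^L/(1-a^L)\le\eta$, the triangle inequality gives two facts about noise vectors $U,U'$ built from $(v_i)$ and $(v_i')$.

(A) If $v_i'=v_i$ for $i<j$, and $v_i'=0$ for $j\le i<j+L$, then $\|U-U'\|^2\le\tau_j$.

(B) If $i$ is the first level in a block at which $v_i\ne v_i'$, then that block contributes at least $(1-\eta)^2a^{2i}\|v_i-v_i'\|^2$ to $\|U-U'\|^2$.

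*The main claim.* Fix an epoch with $n$ large. We show that the following holds with probability $1-O(n^{-2})$, simultaneously for all memories $k\le2^{-L-1}n$ and all radii $r>0$:

$(*)$ The expert uses cash or $b_0$ in at least $2^{-L-4}n$ periods of parts II and III.

Call $X_{t-k}^{t-1}$ the *context* of $t$, and suppose that $t$ and its context lie in part II. Let $N_1$ count the matches $i$ for which $i-k,\dots,i$ lie in part I. Let $N_2$ count the matches $i$ in part II. There are at most $n^{1/10}$ other matches.

Condition on the context of $t$. In part I, the variables $\mathbb I_{\{i\text{ is a match}\}}(Y_i+\frac12)$ are bounded martingale differences. By Azuma's inequality, the sum of $Y_i$ over the $N_1$ matches is at most $-N_1/2+n^{2/3}$, except with probability $e^{-cn^{1/3}}$ for a constant $c>0$.

Squared distances between contexts in parts I and II are integer multiples of $5^{-N}$ and are $O(n)$. So only polynomially many radii need be considered, and a union bound makes this estimate simultaneous in $t$, $k$, and $r$.

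If the sum of $Y_i$ over all matches is negative, then $\log y\le y-1$ shows that cash is the unique maximizer. Thus the expert holds cash whenever
$$N_1/2>N_2+2n^{2/3}.\tag{11}$$

*Case 1: $r^2\ge k\tau_0$.* Note that $\tau_0\ge\tau_1+1$. By (A), every context in part I during which levels $1,\dots,L$ are quiet gives a match. Hence $N_1\ge R(2^{-L}n-k)\ge8n$, while $N_2\le n$. So (11) holds in at least $n-k$ periods.

In the other two cases, define $j\ge1$ by $k\tau_j\le r^2<k\tau_{j-1}$.

*Case 2: $(8M)^{kj}\le n^{1/10}$.* For large $n$ we have $k\le N$ and $j+L\le N/2$. Consider the periods $t$ of part II that lie in one run together with their context, and in which all levels from $\max(1,j-3)$ to $j+L-1$ are noisy. There are at least $2^{-L-4}n$ such periods.

Fix one and condition on its context. Let $\nu$ be its number of noisy levels $i<j$, and put
$$\mu=n\,2^{-(j+L-1)}(4M^\nu)^{-k}\ \ge\ 2^{-L}n^{9/10}.$$

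To bound $N_1$ below, consider the runs of part I that have the same digits as $t$ at levels $i<j$ and are quiet at levels $j,\dots,j+L-1$. They contain at least $\frac R2\,n\,2^{-(j+L-1)}$ periods together with their contexts. With probability $(4M^\nu)^{-k}$, such a context has all its $Y$'s equal to one and agrees with the context of $t$ at all levels $i<j$. By (A), it then gives a match. The expected number of these matches is at least $R\mu/2$.

To bound $N_2$ above, enlarge the squared radius to $k\tau_{j-1}$. Discard the contexts that overlap that of $t$ or do not lie in a single run of part II. There are at most $k(\sqrt n+1)\le n^{2/3}$ of them.

A remaining context cannot match if one of its digits $s_i$ with $i\le j-4$ differs from that of $t$. This follows from (B), because $(1-\eta)^2a^{2(j-4)}>\tau_{j-1}$. The subsequent digits of $t$, through level $j+L-1$, are zero. A matching context is *earlier* than $t$, so it must share all digits of $t$ through level $j+L-1$. This leaves at most $n\,2^{-(j+L-1)}$ candidates.

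We bound the probability that a candidate matches. Define $\beta$ by $2\beta(1-\eta)^2a^{2j}=\log M$. Consider one period of the context and one block. Let $i_0$ be the level of this block in $[j,j+L-1]$, put $y=a^{2(i_0-j)}$, and let $\nu'$ be the number of its noisy levels $i<j$. Let $E$ be its contribution to the squared distance. By (B), there are three possibilities.

* There is no difference through level $i_0$. This has probability $M^{-\nu'-1}\le M^{-\nu'-y}$.
* The first difference is at $i_0$. This has probability at most $M^{-\nu'}$, and then $e^{-\beta E}\le M^{-y}$.
* The first difference is at the $h$-th noisy level of the block, counted backwards from $i_0$, for some $1\le h\le\nu'$. This has probability at most $M^{-\nu'+h}$. The level is at most $i_0-hL$, so $e^{-\beta E}\le M^{-ya^{-2Lh}}$.

Since $y\ge a^{2(L-1)}$, Bernoulli's inequality gives
$$ya^{-2Lh}\ge y+ha^{-2}(1-a^{2L})\ge y+3h/2 .$$
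Therefore
$$\mathbb E\,e^{-\beta E}\le M^{-\nu'-y}\Big(2+\sum_{h\ge1}M^{-h/2}\Big)\le3M^{-\nu'-y}.$$
Summed over the blocks, the numbers $\nu'$ give $\nu$, and the numbers $y$ give $(1-a^{2L})/(1-a^2)>2.77$. Also, $\beta\tau_{j-1}<2.26\log M$. Blocks and periods are independent, so Markov's inequality bounds the probability of a match by
$$\big(3^LM^{-\nu-1/2}\big)^k=(4M^\nu)^{-k}.$$
The expected number of matching candidates is thus at most $\mu$.

Both counts are sums of indicators that are independent within each residue class modulo $k$. Apply Hoeffding's inequality to each class, and take a union bound over $t$, $k$, and $j$. Outside an event whose probability is smaller than any power of $1/n$,
$$N_1\ge R\mu/2-n^{2/3},\qquad N_2\le\mu+2n^{2/3}.$$
Since $\mu\ge2^{-L}n^{9/10}$, inequality (11) follows.

*Case 3: $(8M)^{kj}>n^{1/10}$.* Let $t$ and its context lie in part III, and let $k<i<t$. Put $\beta=4a^{-2j}$. For uniform $G$ and any fixed $g$, we have $\mathbb Ee^{-\beta\|G-g\|^2}\le a^{jp}$. Moreover, $\beta\tau_{j-1}\le18$.

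Each entry of the context of $t$ is compared with an earlier variable. We may therefore condition successively, even when the two contexts overlap. The probability that their squared distance is at most $k\tau_{j-1}$ is at most
$$(e^{18}a^{jp})^k\le(8M)^{-50kj}<n^{-5}.$$
For each $k$ it suffices to consider the smallest $j$ belonging to this case. A union bound over $i$, $t$, and $k$ shows that, with probability $1-O(n^{-2})$, none of these periods has a match. The expert then uses $b_0$ at least $n-k$ times. This proves $(*)$.

*Conclusion.* Let $T\le(R+3)n$ be the last period of the epoch. For an expert $\mathbf H$, write $S_T(\mathbf H)/S_T^*$ as a product of one-period ratios.

Suppose first that $k\le2^{-L-1}n$. All ratios in parts II and III are at most one. By $(*)$, at least $2^{-L-4}n$ of them are at most $1/1.05$. Let $\Xi(\mathbf H)$ be the product of the ratios outside these two parts.

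If $k>2^{-L-1}n$, the expert uses $b_0$ in the first $2^{-L-2}n$ periods of the epoch. Each of these ratios is at most $1/1.05$. Let $\Xi(\mathbf H)$ be the product of the remaining ratios.

In both cases $\mathbb E\,\Xi(\mathbf H)\le1$, by (4). Let $\Xi$ be the average of the $\Xi(\mathbf H)$ with the weights of $\mathbf B^K$. With probability $1-O(n^{-2})$,
$$S_T(\mathbf B^K)/S_T^*\le1.05^{-2^{-L-4}n}\,\Xi ,$$
and $\mathbb P\{\Xi>n\}\le1/n$. The Borel–Cantelli lemma, applied over the epochs, proves the theorem with $\delta=2^{-L-4}\log(1.05)/(R+3)$. ∎
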